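# Off-Policy Limit Curves: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the finite-sample guarantee that Ek, Zachariah, Johansson and Stoica (2023, Theorem 4.1) state for the out-of-sample loss of a decision policy. That theorem cannot be proved as stated, because it is false: coverage can be arbitrarily close to zero even with a known past policy and no confounding. We change one ingredient, the list of weights from which an order statistic is taken, and give a short, self-contained proof of the full guarantee for the resulting limit. The assumptions, the proxy cdf, the level $(1-\alpha)/(1-\beta)$ and the data-dependent minimization over $\beta$ are all retained. The same argument gives a weaker guarantee for the uncorrected limit.

## 1 Introduction

We are interested in certifying the loss that a policy $\pi$ will incur on a new individual, using only records collected under another policy. Ek et al. (2023) proposed a *limit curve* for this purpose. Their main theorem asserts that, for every $\alpha$, the new loss stays below their limit with probability at least $1-\alpha$, even when the past policy is imperfectly modelled.

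Our aim was a simpler proof of that theorem. Since the statement is false, **what we prove is a corrected theorem and not the published one**. Specifically, we give

- a counterexample with two actions and no covariates (Proposition 4.1),
- a corrected limit with coverage at least $1-\alpha$, for all sample sizes and with no added assumption (Theorem 4.2),
- and a coverage bound that does hold for the published limit (Proposition 4.3).

The proof of Theorem 4.2 consists of a comparison of weights, one chain of inequalities and two symmetry arguments. It invokes no result from conformal prediction.

## 2 Problem formulation

We use the setting of Ek et al. (2023). A sample consists of observed covariates $X$, unobserved covariates $U$, a discrete action $A$ and a real loss $L$. The *training* and *target* distributions are, respectively,

$$p(X,U)\,p(A|X,U)\,p(L|A,X,U)\qquad\text{and}\qquad p(X,U)\,p_\pi(A|X)\,p(L|A,X,U).$$

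We observe $\mathcal D=((X_i,A_i,L_i))_{i=1}^n$ from independent training samples. Sample $n+1$ is an independent target sample. For each $\alpha\in(0,1)$, the goal is a limit $\ell(\mathcal D)$ satisfying

$$\boxed{\mathbb P\{L_{n+1}\le \ell(\mathcal D)\}\ge 1-\alpha.}\tag{1}$$

The past policy $p(A|X,U)$ is unknown. Its odds are assumed to lie within a factor $\Gamma\ge1$ of those of a fixed model $\widehat p(A|X)\in(0,1)$. The density of the target distribution with respect to the training distribution, $W=p_\pi(A|X)/p(A|X,U)$, then satisfies

$$\underline W\le W\le\overline W\tag{2}$$

almost surely, where

$$\underline W=p_\pi(A|X)\big[1+\Gamma^{-1}(\widehat p(A|X)^{-1}-1)\big],\qquad \overline W=p_\pi(A|X)\big[1+\Gamma(\widehat p(A|X)^{-1}-1)\big].$$

Both bounds are known functions of $(X,A)$.

## 3 Background

We relate our argument to earlier work and identify the parts that are borrowed.

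**Limit curves:** The closest work is Ek et al. (2023), which uses the sensitivity model of Tan (2006). Its argument conditions on an unordered sample, sums over permutations, compares two ratios by cross-multiplication, and multiplies two coverage probabilities. Ek and Zachariah (2024) carry the construction over to trial data. Their Remark 2 draws actions from the target policy, as we do below, but does so to split the data efficiently. We know of no other proof of the theorem and of no earlier correction.

**Distribution-free inference:** The change of measure in (9) is a form of the weighted exchangeability of Tibshirani et al. (2019). Li (2026, Section 3.2) similarly reduces coverage to an inequality between weighted sums. Examining the smallest uncovered loss is a standard device for weighted ranks, cf. Harrison (2012), and the count in (10) is the usual conformal rank argument (Vovk et al., 2005). The proxy cdf (3) and its monotonicity in the weights are due to Jin et al. (2023). What we add is inequality (8), which treats all values of $\beta$ at once.

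**Large weights:** Wang and Goel (2026) illustrate the damage done by a rare region of large weight, which is also the mechanism of our counterexample. Choi (2026, Lemma 2), building on Lei and Candès (2021), bounds the cost of omitting the test weight by the expected largest normalized weight. Proposition 4.3 is a variant of that bound.

## 4 Method

Split the data at random into $\mathcal D_0$, indexed by $1,\dots,n_0$, and $\mathcal D_1$, indexed by $n_0+1,\dots,n$. Write $K=n_0+1$ and $N=n-n_0+1$. With sums taken over $\mathcal D_1$, define

$$\widehat F(\ell;w)=\frac{\sum_i\underline W_i\mathbf 1(L_i\le\ell)}{\sum_i\underline W_i\mathbf 1(L_i\le\ell)+\sum_i\overline W_i\mathbf 1(L_i>\ell)+w},\qquad q(\tau;w)=\inf\{\ell:\widehat F(\ell;w)\ge\tau\}.\tag{3}$$

We use the conventions $\widehat F(\ell;\infty)=0$, $0/0=0$ and $\inf\emptyset=\infty$. The "0th largest" entry of a list is $\infty$.

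Let $\overline w_\beta$ be the $\lfloor K\beta\rfloor$th largest of $\overline W_1,\dots,\overline W_{n_0}$. This is the order statistic used by Ek et al. (2023), since $\lceil K(1-\beta)\rceil=K-\lfloor K\beta\rfloor$. Their theorem asserts (1) for

$$\ell_\alpha=\min_{0<\beta<\alpha}q\Big(\frac{1-\alpha}{1-\beta};\,\overline w_\beta\Big).\tag{4}$$

**Proposition 4.1.** *Suppose $1-\alpha\le(1-1/K)(1-1/N)$. For every $\varepsilon\in(0,1)$, there is a problem with $\Gamma=1$ in which*

$$\mathbb P\{L_{n+1}\le\ell_\alpha\}\le1-(1-\varepsilon)^{n+1}.$$

*Proof.* Take constant $X$ and $U$, actions $A\in\{0,1\}$ and loss $L=A$. Set

$$p(A=1)=\widehat p(A=1)=\varepsilon,\qquad p_\pi(A=1)=1-\varepsilon.$$

With probability $(1-\varepsilon)^{n+1}$, all training actions are $0$ and $L_{n+1}=1$. On this event every training weight equals $\varepsilon/(1-\varepsilon)$. The hypothesis gives $1/K<\alpha$, so $\beta=1/K$ is admissible, and $\overline w_\beta$ is that common weight. Thus

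$$\widehat F(0;\overline w_\beta)=1-\frac1N\ge\frac{1-\alpha}{1-\beta},$$

and $\ell_\alpha\le0<L_{n+1}$. ∎

For any fixed $\alpha$, the hypothesis holds once both parts of the data are large enough. Letting $\varepsilon\to0$ then sends the coverage to zero.

The step that fails in the published proof is the claim $\mathbb P\{\overline W_{n+1}\le\overline w_\beta\}\ge1-\beta$. It ranks a target weight among training weights, which follow a different distribution. Two further steps lack justification. Two events that both involve $\overline W_{n+1}$ are treated as independent, and validity for each fixed $\beta$ is taken to imply validity of the minimum.

To correct the construction, redraw each action in $\mathcal D_0$ independently from $p_\pi(\cdot|X_i)$ and recompute $\overline W_i$. This requires no new data, because the losses in $\mathcal D_0$ are never used. Then include the weights of $\mathcal D_1$ in the list:

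$$w^*_\beta=\text{the }\lfloor K\beta\rfloor\text{th largest of }\ \underbrace{\overline W_1,\dots,\overline W_{n_0}}_{\text{redrawn actions}},\ \underbrace{\overline W_{n_0+1},\dots,\overline W_n}_{\text{recorded actions}}.\tag{5}$$

**Theorem 4.2.** *In the setting of Section 2, for every $\Gamma\ge1$, every split size and every $\alpha\in(0,1)$, the limit*

$$\boxed{\ell^*_\alpha=\min_{0<\beta<\alpha}q\Big(\frac{1-\alpha}{1-\beta};\,w^*_\beta\Big)}\tag{6}$$

*satisfies $\mathbb P\{L_{n+1}\le\ell^*_\alpha\}\ge1-\alpha$.*

The proof is given in Appendix A.1. The probability includes the redrawn actions, which add no randomness when $\pi$ is deterministic.

For the published limit, Appendix A.2 gives the following bound.

**Proposition 4.3.** *Let $M$ be the largest of the true weights $W$ of $N$ independent training samples. Then*

$$\mathbb P\{L_{n+1}\le\ell_\alpha\}\ge(1-\alpha)\Big(1-\frac{\mathbb E[M]}{N}\Big).$$

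If $W\le B$, the published limit therefore undercovers by at most $B/N$. This is consistent with the good coverage reported in the simulations of Ek et al. (2023).

**Remark 1.** The correction costs little when the weights are moderate. If $\overline W\le B$ and $\alpha>1/K$, both $\ell_\alpha$ and $\ell_\alpha^*$ lie between $q(1-\alpha;0)$ and $q\big((1-\alpha)(1+1/n_0);B\big)$. This follows from the monotonicity of $q$ in both arguments and the choice $\beta=1/K$.

**Remark 2.** For a $\beta$ fixed in advance, redrawing the actions suffices and the weights of $\mathcal D_1$ can be left out of (5); see Appendix A.2. We use those weights only to justify the minimum over $\beta$, and do not claim that they are necessary for it.

Since $w^*_\beta$ depends only on $\lfloor K\beta\rfloor$, it is enough to search over $\beta=k/K$.

> **Algorithm 1** (Corrected limit curve)
>
> **Input:** policy $p_\pi$, data $\mathcal D$, model $\widehat p$, bound $\Gamma$, split size $n_0$.
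>
> 1. Split $\mathcal D$ at random and redraw the actions in $\mathcal D_0$ from $p_\pi$.
> 2. Compute and sort all $n$ upper weights.
> 3. For each desired $\alpha$, minimize (6) over $\beta=k/K$ with integer $1\le k<K\alpha$. If there is no such $k$, set $\ell^*_\alpha=\infty$.
>
> **Output:** the pairs $(\alpha,\ell^*_\alpha)$.

## 5 Numerical example

The failure does not require extreme propensities. In the problem of Proposition 4.1, take $n=40$, $n_0=20$, $\alpha=0.1$ and $\varepsilon=0.02$, so that the inverse propensities are at most $50$.

**Case: Published limit.** Since $(20/21)^2>0.9$, the proposition applies. The coverage is at most $1-0.98^{41}<0.57$, against a nominal $0.9$.

**Case: Corrected limit.** Actions $1$ and $0$ have weights $49$ and $1/49$, and $\lfloor K\beta\rfloor\le2$ for all $\beta<\alpha$. Except with probability at most $20\cdot0.02^{19}$, at least two redrawn actions equal $1$, so that $w^*_\beta\ge49$. Then $\widehat F(\ell;w_\beta^*)\le20/49^2$ for $\ell<1$, and hence $\ell^*_\alpha\ge1$. The corrected limit thus declines to certify a loss below $1$, which is the true $0.9$-quantile.

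## 6 Conclusion

The published limit curve need not attain its stated coverage, because it bounds a target weight by a quantile of training weights. Replacing that quantile by (5) restores the full finite-sample guarantee under the original assumptions, including the choice of the tightest $\beta$. The proof is elementary and needs neither a union bound nor independence between coverage events.

## A Appendix

### A.1 Proof of Theorem 4.2

For integers $0\le k<K\alpha$, let $v_k$ be the $(k+1)$th largest of $\overline W_1,\dots,\overline W_{n+1}$, and put

$$\theta_k=\frac{1-\alpha}{1-k/K}\in(0,1),\qquad H(t)=\min_k\theta_k(t+v_k).$$

Let $k(t)$ be the smallest minimizer. The function $H$ is increasing. Its slope $\theta_{k(t)}$ is nonincreasing in $t$, since adding the optimality inequalities at $t$ and $t'$ gives $(\theta_{k(t)}-\theta_{k(t')})(t-t')\le0$.

For each of the $N$ indices $i\in I=\{n_0+1,\dots,n+1\}$, define

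$$S_i=\sum_{j\in I}W_j\mathbf 1(L_j<L_i),\qquad T_i=\sum_{j\in I\setminus\{i\}}W_j,$$

$$C_i=\mathbf 1\big(S_i<H(T_i)\big),\qquad f_i=\theta_{k(T_i)}\mathbf 1\big(\overline W_i\le v_{k(T_i)}\big).$$

We prove, from left to right, that

$$\mathbb P\{L_{n+1}\le\ell^*_\alpha\}\ \ge\ \mathbb E[C_{n+1}]\ \ge\ \mathbb E[f_{n+1}]\ \ge\ 1-\alpha.\tag{7}$$

**First inequality.** Suppose $L_{n+1}>\ell_\alpha^*$. Then $\widehat F(\ell;w_\beta^*)\ge(1-\alpha)/(1-\beta)$ for some $\beta<\alpha$ and $\ell<L_{n+1}$. Let $k=\lfloor K\beta\rfloor$. The list defining $v_k$ has one more entry than the list in (5), so $v_k\le w^*_\beta$. A ratio $a/(a+b)$ is nondecreasing in $a$ and nonincreasing in $b$, so (2) gives

$$\theta_k\le\widehat F(\ell;w^*_\beta)\le\frac{\sum_{j=n_0+1}^nW_j\mathbf 1(L_j\le\ell)}{T_{n+1}+w^*_\beta}\le\frac{S_{n+1}}{T_{n+1}+v_k}.$$

Hence $S_{n+1}\ge H(T_{n+1})$, that is, $C_{n+1}=0$.

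**Second inequality.** We claim that

$$\sum_{i\in I}W_iC_i\ge\sum_{i\in I}W_if_i.\tag{8}$$

If every $C_i$ equals $1$, this holds because $f_i\le1$. Otherwise, let $r$ have the smallest loss among the indices with $C_r=0$. Let $m\in I$ have the largest weight $W_m$, so that $T_m\le T_i$ for all $i\in I$. Then

$$\sum_{i\in I}W_iC_i\ \ge\ S_r\ \ge\ H(T_r)\ \ge\ H(T_m)\ =\ \theta_{k(T_m)}\Big(\sum_{i\in I\setminus\{m\}}W_i+v_{k(T_m)}\Big)\ \ge\ \sum_{i\in I}W_if_i.$$

The first two steps follow from the choice of $r$, and the last holds term by term. For $i\ne m$, we have $f_i\le\theta_{k(T_i)}\le\theta_{k(T_m)}$. For $i=m$, either $f_m=0$ or $W_m\le\overline W_m\le v_{k(T_m)}$. This proves (8).

Let $\mathbb E_0$ denote expectation when sample $n+1$ is drawn from the training distribution instead. The samples in $I$ are then i.i.d. and independent of $\overline W_1,\dots,\overline W_{n_0}$. Permuting them leaves each $v_k$ unchanged and permutes the $C_i$ and the $f_i$ accordingly. For both $g=C$ and $g=f$, therefore,

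$$\mathbb E[g_{n+1}]=\mathbb E_0[W_{n+1}g_{n+1}]=\frac1N\,\mathbb E_0\Big[\sum_{i\in I}W_ig_i\Big].\tag{9}$$

Together with (8), this gives $\mathbb E[C_{n+1}]\ge\mathbb E[f_{n+1}]$.

**Third inequality.** Return to the actual distribution and let $J=\{1,\dots,n_0\}\cup\{n+1\}$. Because of the redrawing, the $K$ pairs $(X_j,A_j)$, $j\in J$, are i.i.d. from $p(X)p_\pi(A|X)$ and independent of samples $n_0+1,\dots,n$. Permuting these pairs changes neither $T_{n+1}$ nor any $v_k$, and so leaves $\kappa=k(T_{n+1})$ unchanged. At most $\kappa$ upper weights exceed $v_\kappa$. Hence

$$\mathbb E[f_{n+1}]=\mathbb E\Big[\frac{\theta_\kappa}{K}\sum_{j\in J}\mathbf 1(\overline W_j\le v_\kappa)\Big]\ge\mathbb E\Big[\theta_\kappa\Big(1-\frac\kappa K\Big)\Big]=1-\alpha.\tag{10}$$

This establishes (7). ∎

### A.2 Proofs of Proposition 4.3 and Remark 2

For Proposition 4.3, define $C_i$ using $H(t)=(1-\alpha)t$. Every level in (4) exceeds $1-\alpha$, and $\overline w_\beta\ge0$. The argument for the first inequality thus shows that $L_{n+1}>\ell_\alpha$ implies $C_{n+1}=0$. The first three steps of the chain proving (8) give

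$$\sum_{i\in I}W_iC_i\ge H(T_m)=(1-\alpha)\Big(\sum_{i\in I}W_i-\max_{i\in I}W_i\Big),$$

and this also holds when every $C_i$ equals $1$. Now apply (9) and $\mathbb E_0[W_i]=1$. ∎

For Remark 2, fix $\beta<\alpha$ and put $\theta=(1-\alpha)/(1-\beta)$. Let $w$ be the $\lfloor K\beta\rfloor$th largest of the $n_0$ redrawn upper weights. The proofs of the first two inequalities in (7) apply with $H(t)=\theta(t+w)$ and $f_i=\theta\,\mathbf 1(\overline W_i\le w)$, because $w$ does not depend on the samples in $I$. They give

$$\mathbb P\{L_{n+1}\le q(\theta;w)\}\ge\theta\,\mathbb P\{\overline W_{n+1}\le w\}.$$

Among the $K$ i.i.d. upper weights indexed by $J$, at most $\lfloor K\beta\rfloor$ exceed the $\lfloor K\beta\rfloor$th largest of the others. By symmetry, the right-hand side is at least $\theta(1-\beta)=1-\alpha$. ∎
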